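# Scalable Hamiltonian Learning Without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time averaging is the simplest way to obtain a steady state of an unknown Hamiltonian, and it needs no record of how long the system has evolved. Existing guarantees for learning from such long-time data require a spectral gap and a number of experiments polynomial in the number of qubits $n$. We ask what can be learned from the relaxation of a warm start: the change that time averaging causes in a steady state of the current estimate. Suppose the warm start is a high-temperature Gibbs state and weak random single-qubit fields are applied. We prove that its relaxation always gives a direction towards the true Hamiltonian, with a margin independent of $n$ and of the delay before measurement. As a result, every Hamiltonian on a known bounded-degree graph can be learned, including its scale, to squared error $\varepsilon$ per qubit from $O(1/\varepsilon)$ single-shot experiments. The evolution times may be unknown and arbitrarily long, provided that they have some random spread. No gap, genericity or thermalization is assumed. An unknown graph costs a factor of $\log n$, and we show that $1/\varepsilon$ and $\log n$ are each necessary. The protocol uses product states and single-qubit measurements, tolerates a constant rate of preparation and readout errors, and extends to all $k$-body Hamiltonians of bounded local strength.

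## I. Introduction

Calibrating a large quantum device requires learning its couplings with a number of experiments that grows slowly with its size. When the evolution time is under accurate control, this is now well understood. Logarithmically many short evolutions determine every coupling of a bounded-degree Hamiltonian [1], even if the interaction graph is unknown [2]. Recent protocols replace fast gates by static fields [3] or avoid very short times [4]. In all of them the learner chooses the evolution time.

Methods based on steady states need no clock. A state that commutes with the Hamiltonian imposes linear constraints on the couplings [5, 6], and any state can be made nearly steady by averaging over time [6]. Evans, Harper and Flammia [7] developed this into an online Bayesian protocol with several input states and control fields. They proposed *warm starts*, in which the state to be averaged is a steady state of the prior estimate. They also proved that $m$ couplings can be learned to infidelity $\varepsilon$ from $\tilde O(m^3/(\varepsilon\Delta)^{3/2})$ measurements, where $\Delta$ is the spectral gap of the constraints. They pointed out that nothing was known to prevent $\Delta$ from being exponentially small.

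A related approach uses conservation of energy in a quench. Li, Zou and Hsieh [8] reconstruct the Hamiltonian from at least $m-1$ initial states, and estimate the relevant gap from the eigenstate thermalization hypothesis. Cedillo Vayson de Pradenne, Cotler and Huang [9] prove an inverse-polynomial gap for random and smoothed ensembles and for some explicit families. They recover the Hamiltonian up to scale from $\mathrm{poly}(n)$ experiments at one unknown random time, with no control. These are the closest results we know of. All have a cost polynomial in $n$, and all lose their guarantee when there are additional conserved quantities in the span of the candidate terms.

In Ref. [7] the motion of a warm start is a source of error, to be removed by averaging. Here we ask what that motion says about the error in the prior. Section II gives the answer and the resulting protocol, and Section III discusses what remains open. The appendices contain the formal statements, proofs and pseudocode.

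### A. Problem statement

We write a traceless operator on $n$ qubits as $X=\sum_P x_PP$, where $P$ runs over the non-identity Pauli operators. We use the same norms for $X$ and for its coefficient vector $x$. Thus $\|X\|_2^2=\mathrm{tr}(X^\dagger X)$, where $\mathrm{tr}=2^{-n}\mathrm{Tr}$. Writing $P\ni i$ when $P$ acts on qubit $i$, we define the local strength and the degree by

$$
\|x\|_{\rm loc}=\max_i\sum_{P\ni i}|x_P|,\qquad \deg x=\max_i\#\{P\ni i: x_P\ne0\}.
$$

The degree of a set of Pauli operators is defined in the same way. We also write $\langle X\rangle_\omega=\mathrm{Tr}(X\omega)$.

We are given a list $\mathcal P$ of $m$ Pauli operators of weight at most $k$. The unknown Hamiltonian is

$$
H=\sum_{P\in\mathcal P}c_PP,\qquad |c_P|\le1,\qquad \|c\|_{\rm loc}\le d,
$$

for a known integer $d\ge1$. We call $H$ *sparse* if it is also promised that $\deg c\le d$. A known bounded-degree graph corresponds to $m=O(n)$. If the graph is unknown, $\mathcal P$ contains all $k$-body terms.

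In one *experiment* we prepare a product state, apply a known static single-qubit field $V$ of strength $\lambda\in(0,1]$ per qubit, wait, and measure each qubit once in a Pauli basis. The waiting time in the $j$th experiment is independent and uniform on a window

$$
[t_j,\ t_j+\tau_j],\qquad \tau_j\ge\tau>0 .
$$

The windows are fixed in advance and are otherwise arbitrary. The learner knows $\tau$, but sees neither the windows nor the waiting times. Taking $t_j=0$ gives the time-averaged states of Refs. [6, 7]. We include the limit $\tau_j=\infty$, in which the output is exactly steady.

The goal is an estimate $\hat c$ with

$$
\mathbb E\,\|\hat c-c\|_2^2\le\varepsilon n. \tag{1}
$$

The infidelity used in Ref. [7] is the squared sine of the angle between $c$ and $\hat c$, which is at most $\|\hat c-c\|_2^2/\|c\|_2^2$. So Eq. (1) gives expected infidelity $O(\varepsilon)$ whenever $\|c\|_2^2=\Omega(n)$, and it also determines the scale and sign of $H$.

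## II. Results

### A. Summary of main results

We treat $k,d,\lambda$ and $\tau$ as constants. Our main result, Theorem 3, is that an adaptive protocol, which we call *warm-start descent*, achieves Eq. (1) for every $H$ at the following cost.

| Hamiltonian | Number of experiments |
|---|---|
| Sparse, known graph | $O(1/\varepsilon)$ |
| Sparse, unknown graph | $O(\log n/\varepsilon)$ |
| Any $k$-body $H$ of bounded local strength | $O(\log n/\varepsilon^{10})$ |

The classical computation takes polynomial time, and no prior estimate is needed. For fixed $k$ the hidden constants are polynomial in $d$, $1/\lambda$ and $1/\tau$. Taking $d=O(n^{k-1})$ therefore shows that all $k$-body Hamiltonians with bounded coefficients can be learned from time-averaged states in polynomial time, with no condition on $\Delta$.

Theorem 4 gives two lower bounds. For $\lambda\le1/4$ and small $\varepsilon$, $\Omega(1/(\lambda^2\varepsilon))$ experiments are necessary, even for noninteracting qubits. For an unknown graph, $\Omega(\log n)$ experiments are necessary.

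Our model asks for two things that Ref. [9] does not: a control field, and a waiting time that varies from shot to shot. Some control is unavoidable, since an infinite-time average does not depend on the scale of the Hamiltonian.

### B. Using the relaxation of a warm start

Let $G=\sum_P g_PP$ be the current guess, and put $G_V=G+V$ and $H_V=H+V$. As the warm start we take the Gibbs state

$$
\rho=e^{-\beta G_V}/\mathrm{Tr}\,e^{-\beta G_V},
$$

where $\beta$ is small but independent of $n$. Bakshi, Liu, Moitra and Tang showed that such a state is a mixture of product states that can be sampled classically [10]. No heat bath or entangling gate is required.

Let $\omega(t)$ be the result of evolving $\rho$ under $H_V$. The evolution conserves both the entropy and $\langle H_V\rangle$, which gives

$$
\beta\sum_P(g_P-c_P)\bigl(\langle P\rangle_{\omega(t)}-\langle P\rangle_\rho\bigr)=S\bigl(\omega(t)\,\|\,\rho\bigr)\ge0 . \tag{2}
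$$

This is the passivity of Gibbs states [11]. It says that the measured change in the local expectation values has a nonnegative overlap with the error $g-c$, at every time.

To learn from Eq. (2) we need a lower bound on its right-hand side. If every coupling is wrong by a small constant, the quench is extensive. A trace-norm estimate such as the warm-start lemma of Ref. [7] then gains nothing, and at long times neither linear response nor a light cone applies. Theorem 1 shows nevertheless that, for sparse $H$ and every window,

$$
\overline{S\bigl(\omega(t)\,\|\,\rho\bigr)}\ \ge\ \text{const}\cdot\beta^2\,\bigl\|[G_V,H_V]\bigr\|_2^2 , \tag{3}
$$

where the bar is the average over the window.

The proof uses one of the steady-state constraints of Refs. [6, 7]. Put $B=i[G_V,H_V]$. The observable $i[H_V,B]$ is a time derivative, so it averages to zero over a long trajectory. In the state $\rho$ its mean is about $-\beta\|B\|_2^2$, and its fluctuations are only of size $\|B\|_2$. The trajectory must therefore be a large deviation from $\rho$, and this costs relative entropy. Testing relative entropy against extensive observables is a technique from the theory of hydrodynamic limits [12].

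### C. Using random control fields

The commutator in Eq. (3) can vanish for a wrong guess. Without control this happens for any multiple of $H$ and any other conserved quantity. Following the suggestion of Ref. [7], we use several control settings. In each experiment we take

$$
V=\lambda\sum_i s_i\sigma_i^\alpha , \tag{4}
$$

with a uniformly random axis $\alpha\in\{x,y,z\}$ and independent uniform signs $s_i$. Since $[G_V,H_V]=[G,H]+[G-H,V]$, a short calculation gives

$$
\mathbb E_V\bigl\|[G_V,H_V]\bigr\|_2^2\ \ge\ \tfrac83\lambda^2\|g-c\|_2^2 .
$$

This bound replaces the gap assumption, and it holds for every $H$.

Define the *relaxation vector* $y\in\mathbb R^{\mathcal P}$ by

$$
y_P=\beta^{-1}\,\mathbb E_{V,t}\bigl[\langle P\rangle_{\omega(t)}-\langle P\rangle_\rho\bigr]. \tag{5}
$$

For sparse $H$ the preceding bounds combine to give

$$
(g-c)\cdot y\ \ge\ \kappa\,\|g-c\|_2^2 , \tag{6}
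$$

where $\kappa>0$ depends only on $k,d,\lambda,\tau$ (Theorem 2). This answers our question. However wrong the guess is, and however long the system has evolved, $-y$ is a descent direction for the distance to the true couplings.

The same estimates show that time-averaged warm starts are good inputs for the method of Ref. [7]. On a known graph, with a suitable set of constraints, the stacked constraint matrix has at most $O(\|g-c\|_2^2)$ singular values below a fixed positive constant (Corollary 1).

### D. Online estimator

Random single-qubit Pauli measurements estimate all entries of $y$ at once [7, 13]. Starting from $g=0$, warm-start descent repeats the update

$$
g\leftarrow g-\hat y/4 ,
$$

after which it clips the coefficients to $[-1,1]$ and discards small ones to keep the degree bounded.

The update resembles contrastive divergence [14], with the roles exchanged: here the model supplies the initial state and the unknown system supplies the dynamics. We keep more terms than $H$ has, an idea taken from the analysis of iterative hard thresholding in Ref. [15]. Each round contracts the error by a constant factor, up to sampling noise. With geometrically growing batches, the total cost is a constant multiple of the cost of the last round.

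### E. Dealing with errors

Over a long evolution, one faulty qubit can affect the whole device. Equation (2), however, depends on the input only through its energy and entropy. Pauli errors at rate $p$ per qubit cannot lower the entropy, and they change the energy by $O(pn)$. They therefore weaken Eq. (6) by $O(pn)$, whatever the waiting time.

Readout errors at rate $p$ bias each entry of $\hat y$ by $O(p)$. For sparse Hamiltonians, Theorem 3 holds with both kinds of error present, at any rate up to a constant multiple of $\varepsilon$. The rates may be unknown and may differ between qubits.

### F. Examples: one qubit and a long-range Ising chain

Take $H=c\sigma^z$, $G=g\sigma^z$ and $V=\lambda\sigma^x$. The infinite-time average projects the Bloch vector onto the axis of $H_V$, and $\langle\sigma^z\rangle$ changes by

$$
\frac{\tanh\bigl(\beta\sqrt{g^2+\lambda^2}\bigr)}{\sqrt{g^2+\lambda^2}}\cdot\frac{\lambda^2}{c^2+\lambda^2}\,(g-c).
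$$

This has the sign of $g-c$. It also shows that $\kappa$ cannot exceed order $\lambda^2$, which is the order we obtain.

Next take $H=\sum_{i<j}c_{ij}\sigma_i^x\sigma_j^x$ on a chain, with $|c_{ij}|\le|i-j|^{-a}$ and $a>1$. Every term is conserved, so the conservation laws of $H$ alone cannot fix the couplings. The degree is unbounded, but the local strength is bounded. Theorem 3 learns $H$ to any fixed $\varepsilon$ from $O(\log n)$ experiments, without being told the form of the interaction or the order of the qubits.

## III. Discussion

We have shown that the relaxation of a thermal warm start is enough to learn any few-body Hamiltonian of bounded local strength. For mean-square error on a known graph, the number of experiments depends neither on the size of the device nor on how late it is measured. The proof requires no thermalization, because a trajectory that merely fails to stay near the wrong Gibbs state already identifies the error.

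The result has limits. The constants in the proof are far too large for practical use, and we have not tested the protocol numerically. The control field is assumed to be calibrated and the evolution unitary. We have not optimized the power of $1/\lambda$ or the exponent $10$ for unbounded degree. Our two lower bounds do not show that the product $\log n/\varepsilon$ is necessary.

The main open question concerns the worst coupling rather than the average one. Setting $\varepsilon=\epsilon^2/(3n)$ learns every coupling of a sparse Hamiltonian to within $\epsilon$, with probability $2/3$, from $O(n\epsilon^{-2}\log(2+m/n))$ experiments. With a clock, logarithmically many suffice [1, 2]. An entropy bound cannot exclude that small errors throughout the device combine to disturb one site, and we do not know whether Hamiltonian dynamics can actually do this.

## Appendix A: High-temperature preliminaries

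Set

$$
\ell=3k,\qquad r=3^{-\ell}/5,\qquad \Gamma=8\cdot3^\ell/r^2 .
$$

From now on, coefficient vectors are indexed by the non-identity Pauli operators of weight at most $\ell$. For $\Theta=\sum_Q\theta_QQ$, let $Z(\theta)=\mathrm{tr}\,e^\Theta$.

The first two lemmas are variants of standard high-temperature estimates [1, 16, 17]. We prove them because we need them under a bound on the local strength alone.

**Lemma 1.** *If $\theta$ is complex and $\|\theta\|_{\rm loc}\le r$, then $Z(\theta)\ne0$, and $|\mathrm{tr}(Pe^\Theta)|\le3^\ell|Z(\theta)|$ for every Pauli operator $P$ of weight at most $\ell$.*

*Proof.* Call two terms adjacent if their supports overlap. A set $F$ of terms is *attached* to a set $I$ of qubits if each of its connected components meets $I$. Put $x_Q=2^{\ell+1}|\theta_Q|$. We first claim that

$$
\sum_{F\text{ attached to }I}\ \prod_{Q\in F}x_Q\le(3/2)^{|I|}. \tag{A1}
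$$

We prove this for the sum restricted to $|F|\le j$, by induction on $j$. The case $j=0$ is trivial. An attached set consists of the terms $Q$ that meet $I$, together with disjoint sets $F_Q$ of size at most $j-1$, each attached to the support of one such $Q$. The sum is therefore at most

$$
\prod_{Q\text{ meets }I}\bigl(1+(3/2)^\ell x_Q\bigr)\le e^{2\cdot3^\ell r|I|}=e^{2|I|/5}\le(3/2)^{|I|}.
$$

Let $W_F$ be the part of the exponential series of $\Theta$ made of the words whose set of letters is exactly $F$. It factorizes over the components of $F$, and

$$
\|W_F\|\le\prod_{Q\in F}\bigl(e^{|\theta_Q|}-1\bigr)\le\prod_{Q\in F}2|\theta_Q| .
$$

For a set $U$ of qubits, let $\Theta_U$ be the sum of the terms supported in $U$, and let $Z_U=\mathrm{tr}\,e^{\Theta_U}$. If $P$ is supported in $I\subseteq U$, separating the components that meet $I$ gives

$$
\mathrm{tr}(Pe^{\Theta_U})=\sum_{F}\mathrm{tr}(PW_F)\,Z_{U\setminus(I\cup\,\mathrm{supp}F)}, \tag{A2}
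$$

where $F$ runs over the sets of terms in $U$ that are attached to $I$.

We show by induction on $|U|$ that $Z_U\ne0$ and $|Z_{U\setminus i}|\le2|Z_U|$ for $i\in U$. We have $Z_\emptyset=1$. Apply Eq. (A2) with $P=\mathbb 1$ and $I=\{i\}$. The empty set contributes $Z_{U\setminus i}$. By the inductive hypothesis, any other $F$ contributes at most $|Z_{U\setminus i}|\prod_{Q\in F}x_Q$ in absolute value. Equation (A1) then gives $|Z_U-Z_{U\setminus i}|\le\frac12|Z_{U\setminus i}|$, which completes the induction.

Finally, take $U$ to be all the qubits and $I=\mathrm{supp}\,P$. Equations (A1) and (A2) give $|\mathrm{tr}(Pe^\Theta)|\le2^\ell(3/2)^\ell|Z|$. ∎

Let $\Psi=\log Z$, and let $C(\theta)$ be its Hessian.

**Lemma 2.** *For real $\theta$ and $a$ with $\|\theta\|_{\rm loc}\le r/2$,*

$$
\bigl|a^TC(\theta)a-\|a\|_2^2\bigr|\le\Gamma\|\theta\|_{\rm loc}\min\bigl\{\deg(a)\,\|a\|_2^2,\ n\|a\|_{\rm loc}^2\bigr\}.
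$$

*Proof.* By Lemma 1, $\partial_P\Psi=\mathrm{tr}(Pe^\Theta)/Z$ is holomorphic and bounded by $3^\ell$ on the ball of radius $r$. Cauchy's estimate in the direction $a$ gives $|[C(\theta)a]_P|\le2\cdot3^\ell\|a\|_{\rm loc}/r$ on the complex ball of radius $r/2$. The Pauli operators are orthonormal, so $C(0)=\mathbb 1$. The Schwarz lemma, applied on the complex line through $\theta$, gives

$$
\bigl|[(C(\theta)-\mathbb 1)a]_P\bigr|\le\Gamma\|\theta\|_{\rm loc}\|a\|_{\rm loc}. \tag{A3}
$$

The second bound follows because $\|a\|_1\le n\|a\|_{\rm loc}$.

For the first, apply Eq. (A3) to vectors of signs on the support of $a$. This shows that the corresponding block of $C(\theta)-\mathbb 1$ has absolute row sums at most $\Gamma\|\theta\|_{\rm loc}\deg a$. The block is symmetric, so its operator norm obeys the same bound. ∎

**Lemma 3.** *If all terms of $X$, $Y$ and $[X,Y]$ have weight at most $\ell$, then*

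$$
\begin{aligned}
\|[X,Y]\|_{\rm loc}&\le4\ell\|X\|_{\rm loc}\|Y\|_{\rm loc},\\
\deg[X,Y]&\le2\ell\deg X\deg Y,\\
\|[X,Y]\|_2&\le2\ell\|X\|_{\rm loc}\|Y\|_2 .
\end{aligned}
$$

*Moreover, for the field in Eq. (4) and any fixed traceless $X$ and $Y$,*

$$
\mathbb E_V\|Y+[X,V]\|_2^2\ge\tfrac83\lambda^2\|X\|_2^2 . \tag{A4}
$$

*Proof.* A term of $[X,Y]$ that acts on qubit $i$ comes from an overlapping pair of terms, at least one of which acts on $i$. Summing over these pairs gives the first two bounds. The matrix $\mathrm{tr}(P[X,Q])$ is antisymmetric, and its absolute column sums are at most $2\ell\|X\|_{\rm loc}$. This gives the third.

Since $\mathbb EV=0$ and the signs are independent, the left side of Eq. (A4) equals

$$
\|Y\|_2^2+\frac{\lambda^2}3\sum_{i,\alpha}\|[X,\sigma_i^\alpha]\|_2^2=\|Y\|_2^2+\frac{8\lambda^2}3\sum_P\mathrm{wt}(P)\,|x_P|^2 .
$$

Here we used that each $P\ni i$ anticommutes with two of the three operators $\sigma_i^\alpha$. ∎

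## Appendix B: Relaxation of warm starts

Fix an integer $D\ge d$. A *guess* is a vector $g\in[-1,1]^{\mathcal P}$ with $\deg g\le D$. Define

$$
J=d+1,\qquad\Lambda=2\ell J+\frac2\tau,\qquad\kappa=\frac{\lambda^2}{24\Lambda^2},\qquad R=20\ell^2J^2(D+1).
$$

It will matter that $\kappa$ does not depend on $D$. We assume that

$$
0<\beta\le1/(4\Gamma R^2). \tag{B1}
$$

We set $\zeta=0$ in the sparse case and $\zeta=2\Gamma\beta R^3$ in the general case. A real vector $a$ is *admissible* if $\|a\|_{\rm loc}\le R$ and, in the sparse case, also $\deg a\le R$. As before, $\rho$ is the Gibbs state of $G_V$, with parameter $\theta=-\beta(g+v)$.

**Lemma 4.** *For every admissible $a$ and every state $\omega$,*

$$
a^TC(\theta)a\ge\tfrac12\|a\|_2^2-\zeta n, \tag{B2}
$$

$$
S(\omega\|\rho)\ge\beta\bigl(\langle A\rangle_\omega-\langle A\rangle_\rho\bigr)-\beta^2\bigl(\|a\|_2^2+\zeta n\bigr). \tag{B3}
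$$

*If $X$ is Hermitian and $k$-body, and $B=i[G_V,X]$, then for every Pauli operator $Q\ne\mathbb 1$ of weight at most $\ell$,*

$$
\langle i[X,Q]\rangle_\rho=-\beta\,[C(\theta)b]_Q . \tag{B4}
$$

*Proof.* Every $\theta'$ on the segment from $\theta$ to $\theta+\beta a$ has $\|\theta'\|_{\rm loc}\le2\beta R\le r/2$. In both cases, Lemma 2 and Eq. (B1) give

$$
\bigl|a^TC(\theta')a-\|a\|_2^2\bigr|\le\tfrac12\|a\|_2^2+\zeta n .
$$

This proves Eq. (B2). The relative entropy of $\omega$ to the Gibbs state with parameter $\theta+\beta a$ is nonnegative, which means that

$$
S(\omega\|\rho)\ge\beta\langle A\rangle_\omega-\Psi(\theta+\beta a)+\Psi(\theta).
$$

Taylor's theorem, with $a\cdot\nabla\Psi(\theta)=\langle A\rangle_\rho$, now gives Eq. (B3).

Finally, $e^{-iXt}\rho e^{iXt}$ is the Gibbs state of $G_V+tB+O(t^2)$. Differentiating its expectation of $Q$ at $t=0$ gives Eq. (B4). ∎

The next result says that no trajectory, whatever its initial state, can remain near the Gibbs state of a Hamiltonian that fails to commute with the true one.

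**Theorem 1.** *Let $\omega(t)$ be any state evolving under $H_V$. The average over any finite window of length at least $\tau$ satisfies*

$$
\beta^{-2}\,\overline{S(\omega(t)\|\rho)}\ \ge\ \frac{\|[G_V,H_V]\|_2^2}{64\Lambda^2}-2\zeta n .
$$

*Proof.* Put $B=i[G_V,H_V]$ and $B'=i[H_V,B]$. Their terms have weight at most $3k-2$.

Let $\phi$ be the tent function that vanishes at both ends of the window and equals $1$ at its midpoint. Then $\overline\phi=\frac12$, the derivative $\dot\phi$ averages to zero, and $|\dot\phi|\le2/\tau$. With $u=1/(8\Lambda^2)$, define

$$
A(t)=u\bigl(\phi(t)B'+\dot\phi(t)B\bigr).
$$

We have $\|H_V\|_{\rm loc}\le J$ and $\|G_V\|_{\rm loc}\le D+1$. Lemma 3 gives $\|b\|_{\rm loc}\le4\ell J(D+1)$ and $\|b'\|_{\rm loc}\le16\ell^2J^2(D+1)$. In the sparse case the degrees obey the same bounds. Since $u\phi\le1$ and $u|\dot\phi|\le1$, both $b$ and $a(t)$ are admissible. Lemma 3 also gives

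$$
\|a(t)\|_2\le u\Lambda\|b\|_2 .
$$

By the equation of motion,

$$
\langle A(t)\rangle_{\omega(t)}=u\,\frac{d}{dt}\bigl(\phi(t)\langle B\rangle_{\omega(t)}\bigr),
$$

and this averages to zero over the window. In the fixed state $\rho$, Eq. (B4) with $X=H_V$ and Eq. (B2) give

$$
-\overline{\langle A(t)\rangle_\rho}=-\frac u2\langle B'\rangle_\rho=\frac{u\beta}2\,b^TC(\theta)b\ge\frac{u\beta}2\Bigl(\tfrac12\|b\|_2^2-\zeta n\Bigr).
$$

Now apply Eq. (B3) at each time and average:

$$
\beta^{-2}\,\overline{S(\omega(t)\|\rho)}\ge\Bigl(\frac u4-u^2\Lambda^2\Bigr)\|b\|_2^2-2\zeta n .
$$

The coefficient in brackets equals $1/(64\Lambda^2)$. ∎

We now include preparation errors. Let $\omega(0)$ be the image of $\rho$ under a Pauli channel that affects each given qubit with probability at most $p$. Errors on different qubits may be correlated. Define $y$ by Eq. (5), and put

$$
q=(g-c)\cdot y,\qquad \eta=\zeta+2pJ/\beta .
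$$

**Theorem 2.** *For every guess, every window, and every admissible $a$ supported on $\mathcal P$,*

$$
q\ge\kappa\|g-c\|_2^2-2\eta n, \tag{B5}
$$

$$
a\cdot y\le q+\|a\|_2^2+\eta n . \tag{B6}
$$

*The same bounds hold if $y$ is averaged over several experiments that use the same guess.*

*Proof.* For any state $\omega$,

$$
S(\omega\|\rho)=\beta\bigl(\langle G_V\rangle_\omega-\langle G_V\rangle_\rho\bigr)-\bigl(S(\omega)-S(\rho)\bigr).
$$

A mixture of unitaries does not lower the entropy, so $S(\omega(t))\ge S(\rho)$. The evolution conserves $\langle H_V\rangle$. The errors flip the sign of a term $P$ with probability at most $p\,\mathrm{wt}(P)$, so they change $\langle H_V\rangle$ by at most $2pJn$. Writing $G_V=(G-H)+H_V$, we obtain

$$
\beta^{-2}\,\mathbb E_{V,t}\,S(\omega(t)\|\rho)\le q+2pJn/\beta . \tag{B7}
$$

Theorem 1 and Eq. (A4) bound the left side below by $\kappa\|g-c\|_2^2-2\zeta n$, which gives Eq. (B5). Equation (B3) bounds it below by $a\cdot y-\|a\|_2^2-\zeta n$, which gives Eq. (B6).

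Both inequalities are affine in $y$. They are therefore preserved by averaging and by the limit of an infinite window. ∎

As a corollary we obtain a statement about the constraint matrix $K(\omega)_{QP}=\langle i[Q,P]\rangle_\omega$ of Refs. [6, 7]. It is not needed for the main theorem. The columns are indexed by $\mathcal P$. For the rows we take the Pauli operators that occur in $[P,P']$, where $P\in\mathcal P$ and $P'$ either lies in $\mathcal P$ or has weight one. For an infinite window, the averaged state $\overline\omega_V$ satisfies the corresponding steady-state constraints exactly, and these are linear equations for $c$ with matrix $K(\overline\omega_V)$.

**Corollary 1.** *Suppose that $\deg\mathcal P\le d$ and $p=0$. Then $\mathbb E_V\,K(\overline\omega_V)^TK(\overline\omega_V)$ has at most $384\,\ell d\,\|g-c\|_2^2/(\beta\lambda^2)$ eigenvalues below $\beta^2\lambda^2/6$.*

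*Proof.* For $x\in\mathbb R^{\mathcal P}$, the operator $B=i[G_V,X]$ is supported on the row set and has degree at most $R$. Equations (B4) and (B2), the latter applied to a rescaling of $b$, give $\|K(\rho)x\|_2\ge\beta\|b\|_2/2$. By Eq. (A4),

$$
\mathbb E_V\|K(\rho)x\|_2^2\ge\tfrac23\beta^2\lambda^2\|x\|_2^2 .
$$

The nonzero entries of $E=K(\overline\omega_V)-K(\rho)$ have the form $\pm2\delta_W$, where $\delta_W=\langle W\rangle_{\overline\omega_V}-\langle W\rangle_\rho$. By the count in Lemma 3, the Pauli operators $W$ that occur form a set of degree at most $4\ell^2d^2(d+3)\le R$. Each occurs at most $\ell d$ times, because the column index must overlap $W$.

The vector $a=\delta/2$ is admissible, so Eqs. (B3) and (B7) give $\frac\beta4\mathbb E_V\|\delta\|_2^2\le\beta^2q$. Equation (B6) with $a=2(g-c)$ gives $q\le4\|g-c\|_2^2$. Hence

$$
\mathbb E_V\|E\|_F^2\le64\,\ell d\beta\|g-c\|_2^2 .
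$$

By the triangle inequality, each unit eigenvector $x$ with eigenvalue below $\beta^2\lambda^2/6$ has $\mathbb E_V\|Ex\|_2^2\ge\beta^2\lambda^2/6$. Summing over an orthonormal set of such eigenvectors proves the claim. ∎

## Appendix C: Pseudocode for the protocol

We use the following result [10, Theorem 1.7]. There is a universal constant $\gamma_0$ with this property. Suppose that a Hamiltonian has Pauli terms of weight at most $k$ with coefficients in $[-1,1]$, that each term overlaps at most $\mathfrak d$ others, and that $\beta<1/(\gamma_0k\mathfrak d^2)$. Then a classical randomized algorithm, running in time $\mathrm{poly}(n,k,\mathfrak d,\log(1/p))$, outputs a product of single-qubit Pauli eigenstates whose mean is within $p$ of the Gibbs state in trace norm.

We apply it to $G_V/2$ at inverse temperature $2\beta$. This is allowed when

$$
\beta\le\frac1{4\gamma_0k^3(D+1)^2}. \tag{C1}
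$$

**Algorithm 1: Relax$(g,L)$.**

1. Repeat the following $L$ times.
   - Draw $V$ from Eq. (4).
   - Sample a product state $\psi$ from the Gibbs state of $G+V$, and prepare it.
   - Let the system evolve under $H+V$ for the unknown waiting time.
   - Measure each qubit in an independent, uniformly random Pauli basis.
   - For each $P\in\mathcal P$, let $o_P$ be $3^{\mathrm{wt}(P)}$ times the product of the outcomes on the support of $P$ if the bases match $P$, and $0$ otherwise. Record $(o_P-\langle P\rangle_\psi)/\beta$.
2. Return the average $\hat y$ of the records.

**Algorithm 2: Warm-start descent.**

1. Set $g=0$.
2. For each batch size $L_0,L_1,\dots$ in turn, do the following.
   - Compute $\hat y=\mathrm{Relax}(g,L_j)$.
   - Let $x$ be $g-\hat y/4$ with each entry clipped to $[-1,1]$.
   - Go through $\mathcal P$ in order of decreasing $|x_P|$. Keep $P$ if each of its qubits belongs to fewer than $D$ terms kept so far.
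   - Set $g_P=x_P$ for the kept terms and $g_P=0$ for the others.
3. Return $\hat c=g$.

## Appendix D: Sample complexity

We say that the *error rate is at most $p$* if the sampler has trace-norm error at most $p$, the preparation errors are as in Appendix B, and each measured bit is flipped with probability at most $p$. Preparation and readout errors are independent between experiments and independent of the other random choices.

Consider one round, and condition on its initial guess $g$. Let $y$ be the relaxation vector averaged over the $L$ experiments of the round, and put $\xi=\hat y-y$. For a set $\mathcal T$ of terms, $\xi_{\mathcal T}$ denotes $\xi$ with all other entries set to zero. Let $y_{\max}=4^k/\beta$.

**Lemma 5.** *The estimation error satisfies*

$$
\frac1n\,\mathbb E\max_{|\mathcal T|\le3Dn}\|\xi_{\mathcal T}\|_2^2\le\frac{24Dy_{\max}^2}{L}\log\Bigl(2+\frac mn\Bigr)+\frac{96k^2Dp^2}{\beta^2}.
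$$

*Proof.* Readout errors change the mean of $o_P$ by at most $2kp$. The sampler's error changes the means of $o_P$ and $\langle P\rangle_\psi$ by at most $p$ each. Hence $|\mathbb E\xi_P|\le4kp/\beta$.

Let $z=\xi-\mathbb E\xi$. The records of different experiments are independent and bounded by $y_{\max}$. By Hoeffding's lemma, $z_P$ is subgaussian with variance proxy $y_{\max}^2/L$, and so $\mathbb E\exp(Lz_P^2/4y_{\max}^2)\le\sqrt2$.

Put $\nu=3Dn$. For every $\mathcal T$ of size at most $\nu$, convexity of the exponential gives

$$
\exp\Bigl(\frac{L\|z_{\mathcal T}\|_2^2}{4y_{\max}^2\nu}\Bigr)\le1+\frac1\nu\sum_{P\in\mathcal P}\exp\Bigl(\frac{Lz_P^2}{4y_{\max}^2}\Bigr).
$$

The right side does not depend on $\mathcal T$, and its mean is at most $2+m/n$. Take logarithms, apply Jensen's inequality, and use $\xi_P^2\le2z_P^2+2(\mathbb E\xi_P)^2$. ∎

This proof assumes nothing about correlations between distant qubits, which may be strong at long times.

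Let $\mathcal S\subseteq\mathcal P$ be a set of degree at most $d_0$, where $d_0\ge d$, and put $h=\sum_{P\notin\mathcal S}c_P^2$. In the sparse case we take $\mathcal S=\mathrm{supp}\,c$ and $d_0=d$, so that $h=0$.

**Lemma 6.** *Suppose that $D\ge10^4kd_0/\kappa^2$. If one round takes $g$ to $g'$, then for some $\mathcal T$ with $|\mathcal T|\le3Dn$,*

$$
\|g'-c\|_2^2\le\Bigl(1-\frac\kappa8\Bigr)\|g-c\|_2^2+2\eta n+4h+\frac2\kappa\|\xi_{\mathcal T}\|_2^2 .
$$

*Proof.* Let $\mathcal K$ be the set of kept terms, so that $g'=x_{\mathcal K}$. Let $\mathcal T=\mathcal K\cup\mathcal S\cup\mathrm{supp}\,g$, which has degree at most $3D$. Put $e=\|g-c\|_2$ and $f=\|x_{\mathcal T}-c\|_2$.

We first bound $f$. Since $c_P\in[-1,1]$, clipping gives $(g_P-\hat y_P/4-x_P)(c_P-x_P)\le0$. Equivalently,

$$
(x_P-c_P)^2\le(g_P-c_P)^2-(g_P-x_P)^2+\tfrac12\hat y_P(c_P-x_P).
$$

Sum this over $\mathcal T$ and add $\sum_{P\notin\mathcal T}c_P^2$ to both sides:

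$$
f^2\le e^2-\|g-x_{\mathcal T}\|_2^2+\tfrac12\,y\cdot(c-x)_{\mathcal T}+\tfrac12\|\xi_{\mathcal T}\|_2\,f .
$$

Write $(c-x)_{\mathcal T}=(c-g)+a/2$, where $a=2(g-x_{\mathcal T}-c_{\mathcal P\setminus\mathcal T})$. We have $\|a\|_{\rm loc}\le10D$, and in the sparse case $\deg a\le3D$. So $a$ is admissible, and Eq. (B6) gives

$$
\tfrac12\,y\cdot(c-x)_{\mathcal T}=-\frac q2+\frac{a\cdot y}4\le-\frac q4+\|g-x_{\mathcal T}\|_2^2+h+\frac{\eta n}4 .
$$

Now use Eq. (B5) and $\frac12\|\xi_{\mathcal T}\|_2f\le\frac\kappa{16}f^2+\frac1\kappa\|\xi_{\mathcal T}\|_2^2$. With $f_1^2=f^2+h$, we obtain

$$
\Bigl(1-\frac\kappa{16}\Bigr)f_1^2\le\Bigl(1-\frac\kappa4\Bigr)e^2+\eta n+2h+\frac1\kappa\|\xi_{\mathcal T}\|_2^2 . \tag{D1}
$$

It remains to bound the effect of discarding terms. The definitions give

$$
\|x_{\mathcal K\cup\mathcal S}-c\|_2\le f_1,\qquad\|x_{\mathcal K\setminus\mathcal S}\|_2^2\le2f_1^2 .
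$$

If $P\in\mathcal S$ was discarded, then some qubit $i$ of $P$ belongs to $D$ kept terms $Q$ with $|x_Q|\ge|x_P|$. At least $D-d_0\ge D/2$ of these lie outside $\mathcal S$. Therefore

$$
x_P^2\le\frac2D\sum_{Q\in\mathcal K\setminus\mathcal S,\ Q\ni i}x_Q^2 .
$$

Each $Q$ overlaps at most $kd_0$ members of $\mathcal S$. Summing over $P$ gives

$$
\|x_{\mathcal S\setminus\mathcal K}\|_2^2\le\frac{4kd_0}Df_1^2\le\Bigl(\frac\kappa{50}\Bigr)^2f_1^2 .
$$

By the triangle inequality, $\|g'-c\|_2^2\le(1+\kappa/50)^2f_1^2\le(1+\kappa/16)f_1^2$. The lemma follows from Eq. (D1), since

$$
\frac{1+\kappa/16}{1-\kappa/16}\le2,\qquad\frac{(1+\kappa/16)(1-\kappa/4)}{1-\kappa/16}\le1-\frac\kappa8 .\qquad∎
$$

We can now prove the main result.

**Theorem 3.** *Fix $k,d,\lambda,\tau$, and let $\varepsilon\in(0,1)$. The parameters of Algorithm 2 can be chosen so that $\mathbb E\|\hat c-c\|_2^2\le\varepsilon n$ for every sequence of windows, in each of the following cases.*

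*(a) For every sparse $H$, at any error rate $p\le p_0\varepsilon$, using*

$$
N=O\bigl(\varepsilon^{-1}\log(2+m/n)\bigr)
$$

*experiments.*

*(b) For every $H$ with $|c_P|\le1$ and $\|c\|_{\rm loc}\le d$, at any error rate $p\le p_0\varepsilon^5$, using*

$$
N=O\bigl(\varepsilon^{-10}\log(2+m/n)\bigr)
$$

*experiments.*

*The implied constants and $p_0>0$ depend only on $k,d,\lambda,\tau$. For fixed $k$, these constants and $1/p_0$ are polynomially bounded in $d$, $1/\lambda$ and $1/\tau$. The classical running time is polynomial in $n$, $m$ and $N$.*

*Proof.* In case (a), take $\mathcal S=\mathrm{supp}\,c$ and $d_0=d$. In case (b), put $\gamma=\kappa\varepsilon/(256d)$ and take $\mathcal S=\{P:|c_P|>\gamma\}$. This set has degree at most $d_0=d/\gamma$, and $h\le\gamma\|c\|_1\le\gamma dn$. In both cases $4h/n\le\kappa\varepsilon/64$.

Set $D=\lceil10^4kd_0/\kappa^2\rceil$. Let $\beta$ be the largest value that satisfies Eqs. (B1) and (C1) and also $2\zeta\le\kappa\varepsilon/64$. In case (a), $D$ and $\beta$ are constants. In case (b), $D=\Theta(1/\varepsilon)$ and $\beta=\Theta(\varepsilon^4)$. None of these parameters depends on $c$.

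Let $E_j$ be the value of $\mathbb E\|g-c\|_2^2/n$ after $j$ rounds. Lemmas 5 and 6 give

$$
E_{j+1}\le\Bigl(1-\frac\kappa8\Bigr)E_j+\Bigl[2\zeta+\frac{4h}n+\frac{4pJ}\beta+\frac{192k^2Dp^2}{\kappa\beta^2}\Bigr]+\frac{48Dy_{\max}^2}{\kappa L_j}\log\Bigl(2+\frac mn\Bigr).
$$

In both cases $p/\beta=O(p_0\varepsilon)$ and $D\varepsilon=O(1)$. For small enough $p_0$, each of the four terms in the square bracket is therefore at most $\kappa\varepsilon/64$.

Put $\varepsilon_j=d(1-\kappa/32)^j$. Run round $j$ for each $j$ with $\varepsilon_j>\varepsilon$, using the batch size

$$
L_j=\Bigl\lceil\frac{1536\,Dy_{\max}^2}{\kappa^2\varepsilon_j}\log\Bigl(2+\frac mn\Bigr)\Bigr\rceil .
$$

Initially $E_0=\|c\|_2^2/n\le d=\varepsilon_0$. If $E_j\le\varepsilon_j$, then

$$
E_{j+1}\le\Bigl(1-\frac\kappa8+\frac\kappa{16}+\frac\kappa{32}\Bigr)\varepsilon_j=\varepsilon_{j+1}.
$$

So the final error is at most $\varepsilon$. The geometric series satisfies $\sum_j1/\varepsilon_j\le32/(\kappa\varepsilon)$, and hence

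$$
N=\sum_jL_j=O\Bigl(\frac{16^kD}{\beta^2\kappa^3\varepsilon}\log\Bigl(2+\frac mn\Bigr)\Bigr).
$$

Substituting $D$ and $\beta$ gives both bounds. The classical work consists of $N$ calls to the sampler, together with arithmetic and sorting on vectors of length $m$. ∎

Finally we prove the lower bounds. They apply to adaptive protocols that pass only classical information from one experiment to the next.

**Theorem 4.** *Suppose that a protocol achieves Eq. (1) with $N$ experiments.*

*(a) Let it do so for all $H=\sum_ic_i\sigma_i^z$ with $c_i\in[\frac12,1]$, using infinite windows and static single-qubit fields of strength at most $\lambda\le\frac14$. Then*

$$
512\lambda^2N\ge\varepsilon^{-1}-16\pi^2 .
$$

*This holds even with entangled inputs, ancillas and arbitrary finite-outcome measurements.*

*(b) Let it do so with $\varepsilon\le1/16$ for all two-body Hamiltonians of degree one, reading $n$ bits per experiment, with $n$ even. Then $N\ge\frac14\log_2n-O(1)$.*

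*Proof.* (a) Draw the $c_i$ independently from the density $4\sin^2(2\pi c_i)$ on $[\frac12,1]$, whose Fisher information is $16\pi^2$. Condition on the protocol's own randomness, so that only finitely many control settings can occur.

For a given setting, qubit $i$ sees the field $\mathbf w_i=c_i\hat{\mathbf z}+\mathbf v_i$. Its length is at least $\frac14$ and is strictly increasing in $c_i$. The spectrum of $H+V$ is therefore simple for almost every $c$. In that case the infinite-time average is the product of the single-qubit channels

$$
\omega\mapsto\tfrac12(\omega+U_i\omega U_i),\qquad U_i=\mathbf w_i\cdot\boldsymbol\sigma_i/|\mathbf w_i| .
$$

We may use this smooth formula for all $c$ without changing the average error.

We have $\|\partial U_i/\partial c_i\|\le\lambda/|\mathbf w_i|^2\le16\lambda$. One use of the unitary $U_i$, on any input, gives Fisher information at most $4(16\lambda)^2$ about $c_i$. By convexity, one experiment gives at most $512\lambda^2$. By the chain rule, the whole protocol gives at most $512\lambda^2N$.

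The van Trees inequality [18] states that, for a smooth prior vanishing at the ends of its interval, the mean squared error is at least the reciprocal of the sum of the prior's Fisher information and the mean Fisher information of the data. Applying it to each $c_i$ with the others held fixed gives $\varepsilon\ge1/(512\lambda^2N+16\pi^2)$.

(b) Take $H=\sum_{i\le n/2}\sigma_i^z\sigma^z_{n/2+\pi(i)}$ for a uniformly random permutation $\pi$ of $n/2$ elements. By Markov's inequality, $\|\hat c-c\|_2^2\le n/8$ with probability at least $\frac12$. Fix the protocol's randomness so that this remains true. It then has at most $2^{nN}$ possible outputs.

If one output is this close to the couplings of two permutations, those permutations differ in at most $n/4$ places. So each output succeeds for at most $2^{n/2}n^{n/4}$ permutations. Hence

$$
2^{nN}\,2^{n/2}\,n^{n/4}\ge\tfrac12(n/2)!\,,
$$

and Stirling's formula gives the claim. ∎
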